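# How Many Refusals Can a Market Absorb? Sharp Conditions for the Existence of a Competitive Division of Chores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study competitive division of divisible chores among agents with linear disutilities and fixed earnings, where no agent may be assigned a chore that she hugely dislikes. Chaudhury, Garg, McGlaughlin and Mehta showed that deciding whether such a division exists is NP-hard. We ask how many of these refusals a market can absorb when they are placed arbitrarily.

Suppose that accepted disutilities lie in $[1,\kappa]$ with $\kappa>1$, and refused ones are at least $\tau>\kappa$. Suppose also that each chore is refused by at most an $r$ share of the agents, weighted by earnings, and that each agent refuses at most an $s$ share of the chores. We show that an equilibrium is guaranteed if and only if
$$\tau\ge\kappa^2\qquad\text{and}\qquad \frac{\kappa s}{\kappa s+1-s}\le(1-r)\,\kappa^{-r}.$$
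The same boundary governs the complexity. For fixed parameters inside it, there is an FPTAS. For fixed parameters outside it, it is NP-hard to tell markets with an equilibrium from markets with no constant-error approximate equilibrium, even with equal earnings.

For sparse markets with $\tau=\infty$, we find the critical rate of vertex expansion. It suffices that sets of relative size $x$ on both sides expand by a constant times $\exp\sqrt{8\ln\kappa\,\ln(1/x)}$, until they cover almost the whole other side. The number 8 cannot be lowered.

## 1 Introduction

Competitive equilibrium is the standard way to divide chores fairly and efficiently [BMSY17]. However, an equilibrium may give an agent a chore that she finds intolerable. Chaudhury, Garg, McGlaughlin and Mehta [CGMM20] therefore introduced a threshold $\tau$ and asked for an equilibrium that uses no agent–chore pair of disutility $\tau$ or more. We call such pairs *refused*. They proved that deciding existence is strongly NP-hard. They also gave a sufficient condition, which for fixed earnings asks that the accepted pairs form a disjoint union of complete bipartite graphs.

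This condition is fragile. A market with a million agents and a million chores violates it as soon as one agent refuses one chore. One would not expect such a market to lose its equilibria, unless the agents disagree enormously about the other chores.

Consider two agents with equal earnings, one hard chore and $k$ easy chores. Both agents have disutility 1 for each easy chore. The first agent cannot do the hard chore at all, and the second has disutility $\kappa$ for it. The hard chore must then pay at least $\kappa$ times as much as an easy one, and its price cannot exceed half of the total. So an equilibrium exists exactly when $\kappa\le k$. Existence thus depends on a trade-off between the amount of refusal and the spread of the accepted disutilities.

**Question 1.** Given the spread $\kappa$, how many arbitrarily placed refusals can a market absorb? Is the problem tractable up to that point, and hard beyond it?

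When $\kappa=1$, a fractional perfect matching on the accepted pairs gives an equilibrium with uniform prices. Question 1 then asks for a minimum-degree condition in the style of Dirac and Ore. Matchings also exist in very sparse graphs, by Hall's theorem, and this suggests a second question.

**Question 2.** How much expansion does a sparse graph of accepted pairs need in order to guarantee an equilibrium?

We answer both questions for fixed earnings. For Question 1 we find the exact boundary, and show that existence and tractability end there together. For Question 2 we show that no constant expansion factor suffices once $\kappa>1$, and we determine the critical rate. To our knowledge, neither question has been studied before.

### 1.1 Model and Notation

There is a set $A=[n]$ of agents and a set $B=[m]$ of divisible chores, each in unit supply. Agent $i$ must earn $e_i>0$, where $\sum_i e_i=1$. She has disutility $d_{ij}$ per unit of chore $j$. For sets we write $e(R)=\sum_{i\in R}e_i$ and $p(T)=\sum_{j\in T}p_j$.

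Let $1\le\kappa<\tau\le\infty$. In a *$(\kappa,\tau)$-instance*, every $d_{ij}$ lies in $[1,\kappa]\cup[\tau,\infty]$. Agent $i$ *accepts* chore $j$ if $d_{ij}\le\kappa$, and *refuses* it otherwise. The accepted pairs form the *disutility graph*, and $N(\cdot)$ denotes neighborhoods in it.

Given positive prices $p$, let $\beta_i(p)=\max_j p_j/d_{ij}$. The chores attaining this maximum are the *minimum pain per buck* (MPB) chores of $i$. Following [CGMM20], a pair $\langle p,X\rangle$ with $X\ge0$ is a *$(1-\epsilon)$-competitive equilibrium* if

1. $X_{ij}>0$ only if $i$ accepts $j$ and $j$ is an MPB chore of $i$,
2. $\sum_jp_jX_{ij}=e_i$ for every agent $i$, and
3. $1-\epsilon\le\sum_iX_{ij}\le 1/(1-\epsilon)$ for every chore $j$.

For $\epsilon=0$ it is a *competitive equilibrium*. For any $\epsilon<1$, chores with identical disutility columns have equal prices, because nobody would work on the cheaper one.

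Let $Z_i$ be the set of chores that $i$ refuses, and let $s_i=|Z_i|/m$. Let $r_j$ be the total earning of the agents who refuse $j$. An instance is *$(r,s)$-bounded* if $r_j\le r$ and $s_i\le s$ for all $i$ and $j$.

### 1.2 Technical Overview

#### 1.2.1 Existence under a Degree Condition

The central inequality is
$$\frac{\kappa s}{\kappa s+1-s}\le(1-r)\,\kappa^{-r}.\tag{1}$$
Its left side increases with $s$ and its right side decreases with $r$. We need it only locally.

**Condition D:** $\tau\ge\kappa^2$, and (1) holds with $(r,s)=(r_j,s_i)$ for every refused pair $(i,j)$.

**Theorem 1.** *Every $(\kappa,\tau)$-instance that satisfies Condition D admits a competitive equilibrium. A $(1-\epsilon)$-competitive equilibrium can be found in time polynomial in the input size, $\kappa$ and $1/\epsilon$.*

For $\kappa=1$, inequality (1) is the matching condition $r+s\le1$. For $r=s$, the permitted share of refusals is about 34.6% at $\kappa=2$, 14% at $\kappa=10$ and 3.9% at $\kappa=100$. It is $(1+o(1))/\sqrt{\kappa\ln\kappa}$ as $\kappa\to\infty$.

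When $\tau=\infty$, the theorem can be applied to each connected component separately. It then contains the fixed-earnings condition of [CGMM20] as the case with no refusals inside a component.

For the proof, we lower every refused disutility to $\kappa^2$ and minimize a known potential over prices. If the chores that some agent refuses carry too much of the total price, we show that raising all low prices to a common floor decreases the potential. So this does not happen at the minimizer, and an exchange argument then removes all refused work.

#### 1.2.2 Hardness beyond the Degree Condition

**Theorem 2.** *Fix $1<\kappa<\tau\le\infty$ and $r,s\in(0,1)$, and suppose that $\tau<\kappa^2$ or that (1) fails. Then there is an $\epsilon>0$ such that the following problem is NP-hard. Given an $(r,s)$-bounded $(\kappa,\tau)$-instance with equal earnings, distinguish the case that it admits a competitive equilibrium from the case that it admits no $(1-\epsilon)$-competitive equilibrium. In particular, instances of the second kind exist.*

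Theorems 1 and 2 together form a dichotomy for every $\kappa>1$.

The example above suggests (1) without the factor $\kappa^{-r}$. That factor comes from a *ladder* of chores, which the refusing agents find progressively harder. The ladder market is balanced so delicately that it loses all equilibria if it trades with a small attached market. We attach a market that can clear by itself only when a given formula is nearly satisfiable.

#### 1.2.3 Existence under an Expansion Condition

Let $\omega(R)=e(R)$ for a set of agents, and $\omega(T)=|T|/m$ for a set of chores. Write $\ell(x)=\sqrt{\ln(1/x)}$. For $\alpha>0$ and $C>1$, put
$$\varphi(x)=\min\{\,1-1/C,\ \ Cx\,e^{\alpha\ell(x)}\,\}.$$
An instance is *$(\alpha,C)$-expanding* if $\omega(N(S))\ge\varphi(\omega(S))$ for every nonempty set $S$ of agents and every nonempty set $S$ of chores.

**Theorem 3.** *Fix $\kappa>1$, let $\tau=\infty$, and let $\alpha^*=\sqrt{8\ln\kappa}$.*

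1. *There is a $C=C(\kappa)$ such that every $(\alpha^*,C)$-expanding $(\kappa,\infty)$-instance admits a competitive equilibrium. For these instances, a $(1-\epsilon)$-competitive equilibrium can be found in time polynomial in the input size and $1/\epsilon$.*
2. *For every $\alpha\in(0,\alpha^*)$ and every $C>1$, some $(\alpha,C)$-expanding $(\kappa,\infty)$-instance with equal earnings admits no competitive equilibrium.*

For example, part 1 covers bipartite Ramanujan graphs of degree $n^{o(1)}$, whatever the disutilities in $[1,\kappa]$ are (Remark 13). In its proof, expansion makes the upper and lower tails of the prices decay fast enough to be preserved by a descent step. Whether this works is decided by the discriminant $\alpha^2-8\ln\kappa$, which also governs the counterexample.

### 1.3 Further Related Work

Without refusals, an equilibrium always exists [BMSY17]. It can be approximated in polynomial time [BCM22, CGMM22a, CKMN24, CJS24], and computing it exactly is CLS-complete [KMN26, LMT+26].

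With refusals, the closest results are those of [CGMM20] and the later papers [CGMM22a, CGMM22b]. Their existence theorems also cover the exchange model, but require a disjoint union of complete bipartite graphs. Their NP-hardness holds for one family of sparse instances, with error up to $1/12$. Theorem 2 holds at every parameter value where a guarantee fails, although its error constant depends on the parameters.

We use several known ideas. The potential is the dual Eisenberg–Gale objective of [CKMN24], in the unconstrained form of [CJS24]. Our descent step is an unregularized version of the difference-of-convex step in [CJS24]. Lemma 5 is a weighted form of the short augmenting path argument for matchings in dense graphs. The variable and clause gadgets are adapted from [CGMM20].

**Organization of the Paper.** Section 2 proves Theorem 1, Section 3 proves Theorem 2, and Section 4 proves Theorem 3.

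## 2 Sufficiency of the Degree Condition

### 2.1 The Transport Step

This subsection applies to any disutilities in $[1,\infty]$, and we use it again in Section 4. Let $\Delta$ be the set of positive price vectors with $p(B)=1$. Define the scale-invariant potential
$$F(p)=\sum_{i}e_i\ln\beta_i(p)-\ln p(B).$$

For $p\in\Delta$, a *$p$-plan* is a matrix $f\ge0$ with row sums $e_i$ and column sums $p_j$ that vanishes wherever $d_{ij}=\infty$. Its *cost* is $\sum f_{ij}\ln d_{ij}$, and a plan of minimum cost is *optimal*. A vector $q\in\Delta$ *supports* $f$ if $f_{ij}>0$ only when $j$ is an MPB chore of $i$ at prices $q$.

**Lemma 4.** *If a $p$-plan exists, then some $q\in\Delta$ supports all optimal $p$-plans. Every such $q$ satisfies*
$$F(q)\le F(p)-\sum_j(\sqrt{p_j}-\sqrt{q_j})^2 .$$

*Proof.* For any $q\in\Delta$ we have $d_{ij}\ge q_j/\beta_i(q)$. So every $p$-plan $f$ satisfies
$$\mathrm{cost}(f)\ge\sum_jp_j\ln q_j-F(q),\tag{2}$$
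with equality exactly when $q$ supports $f$. The right side is the dual objective of the transportation problem in the variables $\ln q_j$, after the row variables are eliminated. By strong duality, some $q$ makes it equal to the optimal cost. This $q$ supports all optimal plans.

Now take an optimal $f$, and apply (2) once with $q$ and once with $p$ in place of $q$. This gives $F(p)-F(q)\ge\sum_jp_j\ln(p_j/q_j)$. The claim follows from $\ln x\le2(\sqrt x-1)$. ∎

We call the passage from $p$ to $q$ a *transport step*. Suppose that some optimal $p$-plan $f$ uses only accepted pairs, and put $X_{ij}=f_{ij}/q_j$. Then $\langle q,X\rangle$ satisfies the first two equilibrium conditions, and $p_j/q_j$ units of chore $j$ are done. Lemma 4 therefore has two consequences.

- **(T1)** If $F(q)\ge F(p)$, then $q=p$ and $\langle q,X\rangle$ is a competitive equilibrium.
- **(T2)** If $\langle q,X\rangle$ is not a $(1-\epsilon)$-competitive equilibrium, then $F(q)\le F(p)-\frac{\epsilon^2}{4}\min_jp_j$.

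For (T2), a chore that violates the third condition has $(\sqrt{p_j}-\sqrt{q_j})^2\ge p_j(1-\sqrt{1-\epsilon})^2\ge p_j\epsilon^2/4$.

A transport step can be performed exactly in polynomial time by the scaling algorithm of [EK72]. That algorithm needs the costs only to compare path lengths, and each path length is the logarithm of a product of at most $n+m$ factors $d_{ij}^{\pm1}$. We obtain $q$ from shortest-path distances in the final residual graph. Before normalization its entries are such products, so bit lengths do not accumulate over repeated steps.

### 2.2 Safe Prices

For the rest of this section we assume Condition D. We replace every refused disutility by $\kappa^2$, and remember which pairs are refused. An exact or approximate equilibrium of this *capped instance* that uses only accepted pairs is also one of the original instance, since $\tau\ge\kappa^2$.

Call $p$ *safe* if $p(Z_i)\le(1-r_j)\,p(B)$ for every refused pair $(i,j)$.

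**Lemma 5.** *If $p\in\Delta$ is safe, then some optimal $p$-plan uses only accepted pairs.*

*Proof.* Among the optimal plans, choose $f$ with the least total flow on refused pairs. Suppose that $f_{ij}>0$ for some $j\in Z_i$.

The agents who accept $j$ earn $1-r_j\ge p(Z_i)$ in total. Agent $i$ is not one of them, and she earns part of $p(Z_i)$. So some agent $i'$ who accepts $j$ has $f_{i'k}>0$ for a chore $k\notin Z_i$.

Move a small amount of flow from $(i,j)$ and $(i',k)$ to the accepted pairs $(i,k)$ and $(i',j)$. Per unit moved, the cost changes by
$$\ln\frac{d_{ik}\,d_{i'j}}{d_{ij}\,d_{i'k}}\le\ln\frac{\kappa\cdot\kappa}{\kappa^2\cdot 1}=0.$$
The plan stays optimal and has less refused flow, a contradiction. ∎

The next lemma is where (1) is used.

**Lemma 6.** *Suppose that $p$ violates safety at a refused pair $(i,j)$. Let $t=\max_{k\in Z_i}p_k/\kappa$, and define $p'_k=\max(p_k,t)$ for all $k\in B$. Then $F(p')<F(p)$.*

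*Proof.* Let $\rho=\max_{k\in Z_i}r_k$. The violation gives $p(Z_i)>(1-\rho)p(B)$, and Condition D gives (1) for $(\rho,s_i)$. Let $j^*\in Z_i$ be a chore of price $\kappa t$.

For every agent $h$ we have $\beta_h(p')\le\max(\beta_h(p),t)$. If $h$ accepts $j^*$, then $\beta_h(p)\ge t$, so $\beta_h$ does not change. Otherwise $\beta_h(p)\ge\kappa t/\kappa^2$, so $\beta_h$ grows by a factor of at most $\kappa$. The agents of the second kind have total earning $r_{j^*}\le\rho$. Hence $\sum_he_h\ln\beta_h$ increases by at most $\rho\ln\kappa$.

On the other hand, $p'(B)\ge p(Z_i)+(1-s_i)mt$ and $p(Z_i)\le s_im\kappa t$. Therefore
$$\frac{p(Z_i)}{p'(B)}\le\frac{\kappa s_i}{\kappa s_i+1-s_i}\le(1-\rho)\kappa^{-\rho}.$$
Together with $p(Z_i)>(1-\rho)p(B)$, this gives $p'(B)>\kappa^\rho p(B)$. So $\ln p(B)$ increases by more than $\rho\ln\kappa$. ∎

We call this operation, followed by normalization, *flattening for $i$*.

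### 2.3 Existence and Computation

*Proof of Theorem 1.* Let $P=\{p\in\Delta:\max_jp_j\le\kappa^2\min_jp_j\}$. This set is compact and closed under flattening. Every transport step also ends in $P$. Indeed, each chore $j$ is an MPB chore of some agent $i$ at $q$, so $q_j\ge\beta_i(q)\ge\max_kq_k/\kappa^2$.

Let $p$ minimize $F$ over $P$. By Lemma 6, $p$ is safe. By Lemma 5 and (T1), it is an equilibrium price vector.

The algorithm starts from uniform prices and repeats the following round.

1. Flatten until the prices $p$ are safe.
2. Perform a transport step to obtain $q$.
3. By maximum flow, find a $p$-plan supported by $q$ that uses only accepted pairs. It exists by Lemmas 4 and 5.
4. Stop if this gives a $(1-\epsilon)$-competitive equilibrium. Otherwise set $p=q$.

After flattening for $i$, we have $\max_{k\in Z_i}p_k\le\kappa\min_{k\in B}p_k$, and further flattenings preserve this inequality. It implies $p(Z_i)/p(B)\le\kappa s_i/(\kappa s_i+1-s_i)\le1-r_j$ for all $j\in Z_i$. So each round contains at most $n$ flattenings.

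Initially $F\le-\ln m$. Throughout $P$ we have $F\ge-\ln(m\kappa^2)$ and $p_j\ge1/(m\kappa^2)$. By (T2), there are at most $1+8m\kappa^2\ln\kappa/\epsilon^2$ rounds. ∎

**Remark 7.** Lemma 5 also gives a condition for the exchange model, where agent $i$ owns a share $w_{ik}$ of chore $k$ and must earn $\sum_kw_{ik}p_k$. Let $\bar r_j$ be the largest share of any one chore that the agents refusing $j$ own together. Suppose that $\tau\ge\kappa^2$, and that $\kappa^2s_i/(\kappa^2s_i+1-s_i)\le1-\bar r_j$ for every refused pair $(i,j)$.

The capped market has an equilibrium, because [CGMM20] proves existence for exchange markets without refusals. Its prices $p$ lie in $P$, so they are safe for the earnings that they induce. By (2), its money flow is an optimal $p$-plan, and $p$ supports every optimal $p$-plan. Lemma 5 then gives an equilibrium that uses only accepted pairs. We do not know the exact boundary for the exchange model.

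## 3 Hardness beyond the Degree Condition

Fix parameters as in Theorem 2. Decreasing $\kappa$ and increasing $\tau$ slightly preserves the hypothesis and only shrinks the class of instances. So we may assume that $\kappa$ is rational, and that $\tau$ is rational or infinite.

We reduce from the following problem, which is NP-hard for some constant $\gamma_0>0$ [Fei98]. We are given a formula with $M$ clauses of three literals each, in which every variable occurs in exactly five clauses. We must distinguish satisfiable formulas from those in which every assignment violates at least $\gamma_0M$ clauses.

### 3.1 The Ladder

**Lemma 8.** *There are rationals $\rho\in(0,r)$, $\sigma>0$, $x_1,\dots,x_K>0$ and $1=g_1<\dots<g_K\le\kappa$ such that the functions*
$$S(u)=\sum_{k:\,g_k\le u}\frac{x_kg_k}{u}\qquad\text{and}\qquad D(u)=\kappa\sigma+\sum_{k:\,g_k>u}x_k$$
*have the following properties.*

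- *(a) $x_1=\rho$ and $D(1)=1-\rho$.*
- *(b) $\sigma<s\,(\sigma+\sum_kx_k)$.*
- *(c) $(1-\rho)S(u)\le\rho D(u)$ for all real $u$ with $1\le u\le\tau/\kappa$.*

*Proof.* First suppose that $\tau<\kappa^2$. Take any rational $\rho\in(0,r)$, and let $K=2$, $g_2=\kappa$, $x_1=\rho$ and $x_2=1-\rho-\kappa\sigma$. Choose $\sigma$ small enough that $x_2>0$ and (b) holds. For $1\le u\le\tau/\kappa<\kappa$ we have $S(u)=\rho/u$ and $D(u)=1-\rho$, which gives (a) and (c).

Now suppose that (1) fails, and let $\theta=\kappa s/(\kappa s+1-s)$. Choose a rational $\rho\in(0,r)$ with $(1-\rho)\kappa^{-\rho}<\theta$. For a rational $\gamma>1$, let $K=1+\lfloor\ln\kappa/\ln\gamma\rfloor$ and $D_0=1$. For $k\in[K]$ define
$$g_k=\gamma^{k-1},\qquad D_k=(1-\rho)\Big(1-\rho+\frac\rho\gamma\Big)^{k-1},\qquad x_k=D_{k-1}-D_k,$$
and let $\sigma=D_K/\kappa$. Then $D(g_k)=D_k$, and (a) holds.

We claim that $S(g_k)=\rho D_k/(1-\rho)$ for every $k$. This holds for $k=1$, and inductively
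$$S(g_k)=\frac{S(g_{k-1})}\gamma+x_k=\frac{\rho D_{k-1}}{(1-\rho)\gamma}+\rho\Big(1-\frac1\gamma\Big)D_{k-1}=\frac{\rho D_k}{1-\rho}.$$
Between consecutive $g_k$, and beyond $g_K$, the function $S$ decreases while $D$ is constant. This proves (c).

Finally, $\sum_kx_k=1-\kappa\sigma$, so (b) is equivalent to $D_K<\theta$. As $\gamma\to1$ we have $D_K\to(1-\rho)\kappa^{-\rho}$. So (b) holds when $\gamma$ is close enough to 1. ∎

### 3.2 The Instance

In this section we do not normalize the earnings, which only rescales the prices. Let $H=hM$, where $h$ is a large constant such that $h\sigma$ and all $hx_k$ are integers. Let $\lambda=(\kappa+1)/2$.

**Main Market.** There are $H\sigma$ *hard* chores. For each $k\in[K]$ there is a *rung* $L_k$ of $Hx_k$ chores. There are two agents.

- The *flexible* agent earns $H(1-\rho)$. She has disutility 1 on the rungs, and $\kappa$ on every other chore of the instance.
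- The *rigid* agent earns $H\rho$. She has disutility $g_k$ on $L_k$.

**Variable Gadgets.** For each variable $v$ there are two chores $b_v,b_{\neg v}$ and two agents.

- Agent $a_v$ earns $\lambda$. She has disutility 1 for $b_v$ and $\lambda$ for $b_{\neg v}$.
- Agent $a'_v$ earns 1. She has disutility 1 for $b_{\neg v}$.

**Clause Gadgets.** For each clause $c=l_1\vee l_2\vee l_3$ there are three chores $b_{c,1},b_{c,2},b_{c,3}$ and four agents.

- For $t\in[3]$, agent $a_{c,t}$ earns 1. She has disutility 1 for $b_{c,t}$ and $b_{l_t}$.
- Agent $a_c$ earns $2(\lambda-1)$. She has disutility 1 for all six chores $b_{c,t}$ and $b_{l_t}$.

Every gadget agent also has disutility $g_k$ on $L_k$. All remaining disutilities equal $\tau$.

The flexible agent refuses nothing, and nobody refuses a rung. The gadgets have $O(M)$ chores and $O(M)$ total earning. Since $\rho<r$ and Lemma 8(b) is strict, the instance is $(r,s)$-bounded for a large enough constant $h$.

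All earnings are integer multiples of a fixed rational, so we can split the agents into $O(M)$ copies with equal earnings. Copies of an agent have the same MPB chores. Splitting therefore does not affect the existence of exact or approximate equilibria, and we analyze the unsplit instance.

### 3.3 Correctness

**Lemma 9.** *If the formula is satisfiable, then the instance admits a competitive equilibrium.*

*Proof.* Give price 1 to the chores on the rungs and price $\kappa$ to the hard chores. The rigid agent does $L_1$. The flexible agent does the other rungs and the hard chores. Their earnings are correct by Lemma 8(a).

Fix a satisfying assignment. Give $b_l$ price 1 if the literal $l$ is true, and price $\lambda$ if it is false. If $v$ is false, then $a_v$ does $b_v$ and $a'_v$ does $b_{\neg v}$. If $v$ is true, then $a_v$ is indifferent between the two chores. She does $b_v$ and earns $\lambda-1$ from $b_{\neg v}$, while $a'_v$ earns 1 from $b_{\neg v}$.

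For a clause $c$, let $J$ be the set of positions of its false literals, or $J=[3]$ if there are none. Give $b_{c,t}$ price $1+2(\lambda-1)/|J|$ if $t\in J$, and price 1 otherwise. Agent $a_{c,t}$ earns 1 from $b_{c,t}$, and $a_c$ does what remains. At most two literals are false, so $p(b_{c,t})\ge p(b_{l_t})$ for every $t$. Also, $a_c$ works only on the most expensive of her six chores.

Every gadget agent thus works on her best gadget chores, and is paid at least 1 per unit of disutility. A rung pays her at most 1 per unit of disutility. All prices lie in $[1,2\lambda-1]=[1,\kappa]$, so a refused chore pays at most $\kappa/\tau<1$. The two main agents are paid exactly 1 per unit of disutility, and no chore pays them more. Hence everyone works only on accepted MPB chores. ∎

For the converse, consider a $(1-\epsilon)$-competitive equilibrium and put $\zeta=1-\epsilon$. A chore of price $p$ pays out between $\zeta p$ and $p/\zeta$. Let $\beta_F$ and $\beta_R$ be the values of $\beta$ for the flexible and the rigid agent. Let $\Lambda_F$ be the money that the flexible agent earns from gadget chores. Let $\Lambda_G$ be the money that gadget agents earn from the rungs.

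**Lemma 10.** *We have $\Lambda_F+\Lambda_G\le(\zeta^{-2}-1)H$ and $\beta_F\ge\zeta$.*

*Proof.* Let $p_k$ be the price on $L_k$, and let $u=\beta_F/\beta_R$. The rigid agent works only on the rungs, so $\beta_R=\max_kp_k/g_k$. Since $p_k\le\beta_F$ for all $k$, we get $u\ge1$. Only the flexible agent accepts the hard chores, so their price is $\kappa\beta_F$. This price is at most $\tau\beta_R$, and hence $u\le\tau/\kappa$.

Every agent other than the flexible one has the rigid agent's disutilities on the rungs. If such an agent works on $L_k$, then $p_k=g_k\beta_R=g_k\beta_F/u$, and $p_k\le\beta_F$ forces $g_k\le u$. In particular, the rungs with $g_k>u$ are done by the flexible agent alone, at price $\beta_F$. Therefore
$$H\rho+\Lambda_G\le\zeta^{-1}H\beta_FS(u)\qquad\text{and}\qquad H(1-\rho)-\Lambda_F\ge\zeta H\beta_FD(u).$$
By Lemma 8(c),
$$(1-\rho)(H\rho+\Lambda_G)\le\zeta^{-1}H\beta_F\,\rho D(u)\le\zeta^{-2}\rho\,\big(H(1-\rho)-\Lambda_F\big).$$
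The first inequality and $D(u)\le1-\rho$ give $\beta_F\ge\zeta$. The two outer terms give $(1-\rho)\Lambda_G+\rho\Lambda_F\le(\zeta^{-2}-1)\rho(1-\rho)H$, which implies the other bound. ∎

*Proof of Theorem 2.* Let $\delta=(\lambda-1)/6$ and $\mu=\lambda-\delta$. Fix $\epsilon>0$ so small that
$$\lambda-\frac\mu\zeta\ge\frac\delta2,\qquad\kappa\zeta\ge\mu,\qquad3\zeta\mu-2\lambda-1\ge\frac\delta2,\qquad(\zeta^{-2}-1)h<\frac{\gamma_0\delta}{10}.$$
This is possible because all four inequalities are strict at $\zeta=1$. By Lemma 9, it suffices to turn a $(1-\epsilon)$-competitive equilibrium into an assignment that violates fewer than $\gamma_0M$ clauses. Call a literal $l$ *expensive* if $p(b_l)\ge\mu$.

*A variable $v$ with no expensive literal contributes at least $\delta/2$ to $\Lambda_G$.* If $a_v$ does not work on $b_{\neg v}$, she earns at most $\mu/\zeta$ from $b_v$. She then earns at least $\lambda-\mu/\zeta$ from the rungs. If she does work on $b_{\neg v}$, then $p(b_v)\le p(b_{\neg v})/\lambda$. The two chores then pay out at most $(1+1/\lambda)\mu/\zeta$, whereas $a_v$ and $a'_v$ together need $(1+1/\lambda)\lambda$.

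*A clause $c$ with three expensive literals contributes at least $\delta/2$ to $\Lambda_F$.* Somebody works on each $b_{c,t}$. If it is $a_{c,t}$ or $a_c$, then $p(b_{c,t})\ge p(b_{l_t})\ge\mu$. If it is the flexible agent, then $p(b_{c,t})=\kappa\beta_F\ge\kappa\zeta\ge\mu$. So the three chores pay out at least $3\zeta\mu$. The agents of the clause earn only $2\lambda+1$, and the rest goes to the flexible agent.

For each variable that has an expensive literal, make one such literal false. Set the other variables arbitrarily. A violated clause either contains a variable with no expensive literal, or has three expensive literals. By Lemma 10, the number of violated clauses is at most
$$5\cdot\frac{2\Lambda_G}\delta+\frac{2\Lambda_F}\delta\le\frac{10}\delta(\zeta^{-2}-1)hM<\gamma_0M.\qquad∎$$

## 4 Sufficiency and Tightness of the Expansion Condition

In this section $\tau=\infty$ and nothing is capped, so every plan uses only accepted pairs. We use two elementary facts.

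- We have $\ell(xy)\le\ell(x)+\ell(y)$.
- The function $\varphi$ is nondecreasing. Indeed, $xe^{\alpha\ell(x)}=e^{\alpha\ell(x)-\ell(x)^2}$ is at least 1 when $\ell(x)\le\alpha$, and increases with $x$ elsewhere.

### 4.1 An Invariant Set of Prices

Let $\alpha=\alpha^*$ and $\eta=\alpha/2$, so that $\kappa=e^{\eta^2/2}$. Define
$$I=\int_0^1e^{\eta\ell(z)}\,dz<\infty,\qquad G(x)=2\kappa^2Ie^{\eta}\,e^{\eta\ell(x)},\qquad C=3G(1/2).$$
The function $G$ is decreasing and at least 2, and
$$Ce^{\alpha\ell(x)}\ge G(x)\,e^{\eta\ell(x)}.\tag{3}$$

Let $P$ be the set of $p\in\Delta$ such that every nonempty set $T$ of chores, with $x=\omega(T)$, satisfies
$$x/G(x)\le p(T)\le xG(x).$$
This set is compact and contains the uniform prices. For $p\in P$, any set containing at least half of the chores has price more than $1/C$. In the next two lemmas the instance is $(\alpha,C)$-expanding.

**Lemma 11.** *For every $p\in P$ there is a $p$-plan.*

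*Proof.* By the max-flow min-cut theorem, it suffices to show that $p(N(R))\ge e(R)$ for every nonempty set $R$ of agents. Let $y=e(R)$ and $x=\omega(N(R))$.

If $\varphi(y)<1-1/C$, then $x\ge yG(y)\ge y$ by (3). So $p(N(R))\ge x/G(x)\ge x/G(y)\ge y$.

Otherwise $x\ge1-1/C\ge1/2$. Let $T=B\setminus N(R)$, which we may assume is nonempty, and let $t=\omega(T)$. No agent of $R$ is in $N(T)$, so $1-y\ge\varphi(t)$. If $\varphi(t)=1-1/C$, then $y\le1/C<p(N(R))$. If not, then $1-y\ge tG(t)\ge p(T)$, and again $y\le p(N(R))$. ∎

**Lemma 12.** *A transport step from any $p\in P$ ends in $P$.*

*Proof.* Let $q$ support an optimal $p$-plan $f$, and let $\mu$ be a median of the prices $q_j$. For integers $k\ge0$ define
$$T_k=\{j:q_j>\kappa^k\mu\}\qquad\text{and}\qquad U_k=\{j:q_j<\kappa^{-k}\mu\}.$$
Each of these sets contains at most half of the chores. Note that if an agent accepts $j'$ and earns from $j$ in $f$, then $q_{j'}\le\kappa q_j$.

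**The tails decay.** Let $(S_k)$ be either of the two sequences. Put $x=\omega(S_k)$ and $x'=\omega(S_{k+1})$, and assume $x'>0$. We claim that
$$x'e^{\eta\ell(x')}\le x.\tag{4}$$

For the upper tail, the agents in $N(T_{k+1})$ earn only from $T_k$. So $\varphi(x')\le p(T_k)<1-1/C$. It follows that $Cx'e^{\alpha\ell(x')}\le p(T_k)\le xG(x)\le xG(x')$, and (3) gives (4).

For the lower tail, let $R$ be the set of agents who earn from $U_{k+1}$. Then $N(R)\subseteq U_k$. Also $e(R)\ge p(U_{k+1})\ge y$, where $y=x'/G(x')\le x'$. So $\varphi(y)\le x\le1/2<1-1/C$. It follows that $x\ge Cye^{\alpha\ell(y)}\ge Cye^{\alpha\ell(x')}$, and (3) again gives (4).

**Bounds on individual prices.** Inequality (4) says that $\ell(x')^2-\ell(x)^2\ge\eta\ell(x')$. Hence $\ell(x')-\ell(x)\ge\eta/2$. So every nonempty $S_k$ has $\ell(\omega(S_k))\ge k\eta/2$, that is,
$$\kappa^k\le e^{\eta\ell(\omega(S_k))}.$$
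If the $j$-th largest price exceeds $\mu$, apply this to the last set $T_k$ that contains it. That set has at least $j$ elements. We conclude that the $j$-th largest price is always at most $\kappa\mu\,e^{\eta\ell(j/m)}$. In the same way, the $j$-th smallest price is at least $\mu\kappa^{-1}e^{-\eta\ell(j/m)}$.

**Bounds on sets.** Let $T$ be a nonempty set of chores with $\omega(T)=x$. Then
$$q(T)\le\kappa\mu m\int_0^xe^{\eta\ell(z)}\,dz\le\kappa\mu m\,I\,x\,e^{\eta\ell(x)}.$$
At least half of the chores of $T$ have rank at least $|T|/2$ from the bottom, and $\ell(x/2)\le\ell(x)+1$. Therefore
$$q(T)\ge\frac{\mu m\,x}{2\kappa\,e^{\eta}e^{\eta\ell(x)}}.$$
Finally, $q(B)=1$. The upper bound for $T=B$ gives $\mu m\ge1/(\kappa I)$, and the definition of the median gives $\mu m\le2$. Substituting these yields $x/G(x)\le q(T)\le xG(x)$. ∎

*Proof of Theorem 3, part 1.* By Lemmas 11 and 12 and (T1), a minimizer of $F$ over $P$ is an equilibrium price vector.

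The algorithm repeats transport steps, starting from uniform prices, where $F\le-\ln m$. Let $G_m=G(1/m)$, which is $m^{o(1)}$ for fixed $\kappa$. Throughout $P$ we have $p_j\ge1/(mG_m)$, and hence $F\ge-\ln(\kappa mG_m)$. By (T2), we reach a $(1-\epsilon)$-competitive equilibrium within $1+4mG_m\ln(\kappa G_m)/\epsilon^2$ steps. ∎

**Remark 13.** Let $n=m$ and let earnings be equal. Suppose that the disutility graph is $k$-regular and that its second singular value is at most $2\sqrt k$. Tanner's inequality [Tan84] gives $\omega(N(S))\ge x/(x+4/k)$ for every set $S$ on one side with $\omega(S)=x$. This is at least $1-1/C$ if $x\ge4C/k$, and at least $xk/(4C+4)$ otherwise. So part 1 applies whenever $k\ge4C(C+1)\exp\sqrt{8\ln\kappa\,\ln n}$.

### 4.2 Instances with No Equilibrium

*Proof of Theorem 3, part 2.* Let $L=\ln\kappa$, and fix $\alpha<\alpha_1<\alpha_2<\sqrt{8L}$.

**A finite sequence.** Start from a large number $v_1=V$, and write $z_k=kL/v_k$. As long as $z_k<\alpha_1$, set
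$$\theta_k=\frac{\alpha_2-z_k}2\qquad\text{and}\qquad v_{k+1}=v_k+\theta_k.$$
We have $z_k\theta_k\le\alpha_2^2/8<L$ and $v_{k+1}\le V+k\alpha_2/2$. Therefore
$$z_{k+1}-z_k=\frac{L-z_k\theta_k}{v_{k+1}}\ge\frac{L-\alpha_2^2/8}{V+k\alpha_2/2}.$$
These lower bounds have a divergent sum. So the process stops at some index $K$, where $KL\ge\alpha_1v_K$.

For $k\in[K]$ define $X_k=e^{-v_k^2}$ and $Y_k=CX_ke^{\alpha v_k}$. Put $X_0=Y_0=1$ and $X_{K+1}=Y_{K+1}=0$. For large $V$, both sequences are strictly decreasing, with $X_1<1/C$ and $Y_1<1/2$. We claim that also
$$X_{k+1}<\frac{X_k}2,\qquad Y_{k+1}<\frac{\kappa^{k-1}X_k}4\quad(1\le k\le K),\qquad Y_K<\frac{\kappa^KX_K}2.\tag{5}$$

The first two inequalities are trivial for $k=K$. For $k<K$ we have
$$v_{k+1}^2-v_k^2\ge2v_k\theta_k=\alpha_2v_k-kL.$$
The right side is at least $(\alpha_2-\alpha_1)V$, which exceeds $\ln2$ for large $V$. This gives the first inequality. The right side is also at least $\alpha v_{k+1}-kL+(\alpha_2-\alpha)V-\alpha\alpha_2/2$, which exceeds $\alpha v_{k+1}-kL+\ln(4C\kappa)$ for large $V$. This gives the second. The third follows from $KL\ge\alpha_1v_K>\alpha v_K+\ln(2C)$.

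Round $X_1,\dots,X_K$ down and $Y_1,\dots,Y_K$ up to nearby rationals. This preserves all the strict inequalities, as well as $Y_k\ge\varphi(X_k)$.

**The instance.** For $k=0,\dots,K$, *level $k$* contains a share $X_k-X_{k+1}$ of the chores, and *class $k$* contains a share $Y_k-Y_{k+1}$ of the agents. Earnings are equal. An agent of class $k$ has disutility $\kappa$ on level $k$ and disutility 1 on the lower levels. She refuses the higher levels.

Every agent accepts level 0, which contains more than a $1-1/C$ share of the chores. A set of chores whose lowest level is $k$ has weight at most $X_k$, and its neighborhood has weight $Y_k\ge\varphi(X_k)$. So the instance is $(\alpha,C)$-expanding.

**There is no equilibrium.** Suppose that there is one, and let $\pi_k/m$ be the price on level $k$. This level pays out $(X_k-X_{k+1})\pi_k$. We show by induction that $\pi_k\ge\kappa^k/2$.

Class 0 earns more than $1/2$, all from level 0, so $\pi_0\ge1/2$. Now let $k\ge1$. Whoever works on level $k$ has disutility 1 on level $k-1$, so $\pi_k\ge\pi_{k-1}\ge\kappa^{k-1}/2$. By (5), level $k$ then pays out at least $\kappa^{k-1}X_k/4>Y_{k+1}$. This is more than all the higher classes earn. So an agent of class $k$ works on level $k$, which forces $\pi_k\ge\kappa\pi_{k-1}\ge\kappa^k/2$.

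In particular, level $K$ pays out at least $\kappa^KX_K/2>Y_K$. But only class $K$ accepts it, and this class earns $Y_K$. This is a contradiction. ∎
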